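# The Cost of Structure-agnostic Invariant Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-agnostic causal representation learning selects a causal structure by asking which of three invariances a predictive representation can satisfy. We determine what it costs to answer this question over all representations, and to construct the representation. Two of the invariances are linear in the encoder. The third, independence of label and environment given the representation, underlies invariant prediction and is not convex. We show that it is achievable exactly when the input can generate arbitrarily many decoy labels that are exchangeable with the true label in every environment. This yields a complete family of testable inequalities. It also yields a globally convergent algorithm that turns one supervised model into a near-optimal representation for each structure. For $m$ environments, $L$ classes and a tolerance of $\varepsilon$ nats, put $\kappa=(\log m)(\log L)/\varepsilon$. In the worst case, the third invariance requires $\Theta(\kappa)$ bits of representation, $e^{\Theta(\kappa)}$ samples even when the supervised model is exact, and $e^{\Theta(\kappa)}$ time. The first two lower bounds are unconditional, and the last assumes Gap-ETH. Deciding exact achievability is complete for the existential theory of the reals.

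## 1 Introduction

Invariant representation learning looks for features whose relation to the label is stable across environments [5, 24]. The right form of stability depends on the causal graph, and Wang and Veitch [29] distinguish three cases. Behnam and Wang [7] propose to let the data choose among them. Their principle is that a predictive representation can satisfy the invariance of the true structure, but must violate the other two by a positive *faithfulness gap*.

Consider a network of hundreds of hospitals that records hundreds of diagnoses. To apply the principle, an analyst must find out whether *any* accurate encoding of a patient record makes the diagnosis independent of the hospital. If training fails to produce one, either none exists or the optimizer missed it. The identification theorem of [7] does not separate these cases, because it concerns a global minimizer of a non-convex objective. We therefore ask: **can one provably find the best representation for each invariance, or establish that none exists, and at what cost?**

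Our answer uses *decoy labels*. The encoder outputs a prediction and $k$ synthetic labels, and the true label must be exchangeable with the synthetic ones in every environment. This constraint is linear in the encoder. A random prefix of the decoys is then an invariant representation, up to $(\log m)/k$ nats.

We prove (i) an exact characterization of achievability, with a dual formula for the optimal invariant risk; (ii) a learning guarantee for all three structures on arbitrary input spaces; (iii) matching unconditional lower bounds on samples and representation size; and (iv) a matching conditional lower bound on time. One consequence is a separation. Given a faithfulness gap and an accurate supervised model, *identifying* the structure has polynomial cost, while *learning* its representation can require superpolynomially many samples. Appendix A credits the methods we adapt.

## 2 Background

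Logarithms are natural. We write $I$ for mutual information, $\mathrm{TV}$ for total variation distance, $H_2$ for binary entropy, and $[m]=\{1,\dots,m\}$.

### 2.1 Information Inequalities

Pinsker's inequality states that $2\,\mathrm{TV}^2\le\mathrm{KL}$. We also use the continuity of conditional entropy [3]. If two laws of a finite pair $(E,U)$, with $E\in[m]$, are within total variation $\tau\le1/2$, then

$$|H(E\mid U)-H'(E\mid U)|\le\tau\log m+H_2(\tau).\tag{1}$$

### 2.2 Canonical Causal Structures

The input $X$ lies in a standard Borel space, the label is $Y\in[L]$, and the environment is $E\in[m]$, with $m,L\ge2$. Put $\pi_e=P(E=e)>0$.

**Definition 2.1 (Representation).** A representation $Z$ is the output of a Markov kernel applied to $X$. In particular, $Z\perp(E,Y)\mid X$.

Deterministic encoders are included. Conversely, if $X$ is atomless, every finite-valued representation has a deterministic version with the same law of $(E,Y,Z)$ [16].

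**Definition 2.2 (Invariances and Violations).** The structures of [7, 29] correspond to the following conditions.

| Structure | Invariance | Violation |
|---|---|---|
| Anti-causal | $\mathcal I_1:\ Z\perp E\mid Y$ | $V_1=I(Z;E\mid Y)$ |
| Confounded-descendant | $\mathcal I_2:\ Y\perp E\mid Z$ | $V_2=I(Y;E\mid Z)$ |
| Confounded-outcome | $\mathcal I_3:\ Z\perp E$ | $V_3=I(Z;E)$ |

We use mutual information in place of the kernel statistics of [7]. It vanishes exactly under the invariance, with no additive-noise assumption, and it is unchanged by reparametrizing $Z$.

## 3 Problem Formulation

### 3.1 Motivation

Conditions $\mathcal I_1$ and $\mathcal I_3$ are linear in the encoder, and a constant satisfies both. Condition $\mathcal I_2$ is quadratic. A constant violates it whenever label frequencies shift, and it may have no solution at all.

One can linearize $\mathcal I_2$ by letting $Z$ be a predicted distribution and requiring calibration in every environment [28]. Discretizing that prediction, or its counterpart for $E$, has a cost exponential in $\min(m,L)$.

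### 3.2 Problem Setup

A predictor outputs $W=w(Z)$ in a finite set $\mathcal W$ and incurs a loss $\ell(W,Y)\in[0,1]$. Put $R_e=\mathbb E[\ell(W,Y)\mid E=e]$. Its *risk* is $\max_eR_e$.

**Definition 3.1 (Achievability and Gap).** Invariance $\mathcal I_j$ is *achievable at risk $r$* if some representation and predictor have $V_j=0$ and risk at most $r$. With $\inf\emptyset=\infty$, define

$$R_j^*=\inf\{\max_eR_e:V_j=0\},\qquad \eta_j(r)=\inf\{V_j:\max_eR_e\le r\}.$$

Both infima range over all representations and predictors. The hard-constrained objective of [7] is $\min_jR_j^*$. Its faithfulness gap corresponds to the smaller of the $\eta_j(r)$ for the two wrong structures. With no risk constraint we write $\eta_2$. This is the *intrinsic information* $I(Y;E\downarrow X)$ of Maurer and Wolf [20].

## 4 Decoy Framework

**Definition 4.1 (Decoy Encoder).** A *$k$-decoy encoder* generates $(W,Y_1,\dots,Y_k)$ from $X$ so that the law of $(E,W,Y,Y_1,\dots,Y_k)$ is symmetric in its last $k+1$ coordinates.

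Thus an observer who knows the environment and the prediction cannot tell which of the $k+1$ labels is the true one.

**Definition 4.2 (Truncation).** The *truncation* is $Z=(W,J,Y_1,\dots,Y_J)$, where $J$ is independent and uniform on $\{0,\dots,k-1\}$.

**Lemma 1 (Decoys and Invariance).**

1. If $Z$ satisfies $\mathcal I_2$, then $W=w(Z)$, together with $k$ independent draws from $P(Y\in\cdot\mid Z)$, is a $k$-decoy encoder.
2. Under any law with the symmetry of Definition 4.1, the truncation satisfies
$$I(Y;E\mid Z)=\frac1k\,I(Y_1,\dots,Y_k;E\mid W)\le\frac{\log m}{k}.$$

Both constructions keep $W$, so both preserve every $R_e$.

## 5 Structure-agnostic Learning with Decoys

### 5.1 Linear Forms of the Invariances

For each structure we define an encoder output $O$, a record $S$ in a finite set $\mathcal S_j$, and a Markov kernel $T_j$ on records. Below, $M$ is a multiset of $k$ labels.

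| $j$ | Output $O$ | Record $S$ | Kernel $T_j$ |
|---|---|---|---|
| 1 | $W$ | $(E,Y,W)$ | Redraw $E$ from $P(E\mid Y)$ |
| 2 | $(W,M)$ | $(E,W,Y,M)$ | Add $Y$ to $M$, then remove a uniform element as the new $Y$ |
| 3 | $W$ | $(E,W)$ | Redraw $E$ from $\pi$ |

Let $Q$ be the law of $S$, which is linear in the encoder. For $j=1,3$, the equation $Q=QT_j$ says that $W$ satisfies $\mathcal I_j$. For $j=2$, it says that listing $M$ in uniformly random order gives a $k$-decoy encoder. Note that $T_2^2=T_2$.

### 5.2 Unified Objective Function

The learner first fits a model $f(e,y\mid x)$ of $P(e,y\mid x)$ by ordinary supervised learning. This is its only use of labels, and the same model serves all three structures.

**Assumption 1 (Model Accuracy).** $\mathbb E\,\mathrm{TV}\big(f(\cdot\mid X),P(\cdot\mid X)\big)\le\zeta$, where $0<\zeta\le1/32$.

By Pinsker's inequality, an excess cross-entropy of $2\zeta^2$ suffices.

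Fix $j$, a target risk $r\in[0,1]$ and a failure probability $\delta\in(0,1)$. Put

$$d=|\mathcal S_j|+m,\qquad N=\lceil36\,d^2\zeta^{-2}\log(6d/\delta)\rceil.$$

Average $f$ over $N$ unlabeled inputs to obtain a table $\tilde p(e,y)$. Let $\tilde T_j$ be $T_j$ computed from this table. For $\theta=(g,\lambda)\in[0,1]^{\mathcal S_j}\times[0,1]^m$, define

$$c_\theta(e,y,o)=g(s)-\tilde T_jg(s)+\lambda_e\big(\ell(w,y)-r\big),$$

where $s$ is the record determined by $(e,y,o)$. The objective for an encoder $K$ is the convex function

$$F_P(K)=\max_\theta\,\mathbb E\,c_\theta(E,Y,O)=\mathrm{TV}(Q,Q\tilde T_j)+\sum_e\pi_e(R_e-r)_+.\tag{2}$$

**Optimization.** Define $G(x,o)\in\mathbb R^d$ by $\langle\theta,G(x,o)\rangle=\sum_{e,y}f(e,y\mid x)\,c_\theta(e,y,o)$.

> **Algorithm 1 (Find or Reject).** Set $\theta_1=0$. For $t=1,\dots,N$:
>
> 1. Define the rule $o_t(x)=\arg\min_o\langle\theta_t,G(x,o)\rangle$, breaking ties in a fixed order.
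> 2. Draw a fresh unlabeled input $x_t$ and put $G_t=G(x_t,o_t(x_t))$.
> 3. Let $\theta_{t+1}$ be the projection of $\theta_t+\frac13\sqrt{d/N}\,G_t$ onto $[0,1]^d$.
>
> Let $v$ be the sum of the positive coordinates of $\frac1N\sum_tG_t$. **Reject** if $v>11\zeta$.
>
> Otherwise use the encoder $\bar K$ that outputs $o_t(x)$ for a uniformly random, unrevealed $t$. **Return** $Z=W$ if $j\ne2$. If $j=2$, return the truncation of $W$ and a random ordering of $M$.

## 6 Theoretical Guarantees

We state the characterization, the learning guarantee and the lower bounds in turn. Proofs are in Appendix B.

### 6.1 Characterization of Achievability

**Theorem 6.1 (Achievability).**

1. $\mathcal I_2$ is achievable at risk $r$ if and only if, for every $k$, some $k$-decoy encoder has risk at most $r$.
2. For each $j$,
$$R_j^*=\sup\ \mathbb E\Big[\min_o\sum_{e,y}P(e,y\mid X)\Big(g(s)-T_jg(s)+\frac{\lambda_e}{\pi_e}\ell(w,y)\Big)\Big].\tag{3}$$
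The supremum is over real functions $g$, probability vectors $\lambda$ and, when $j=2$, over $k$.

Taking $\ell=0$ gives a complete list of what the existence of an invariant predictor implies about the distribution. Such a predictor exists exactly when the expectation in (3), with $j=2$, is nonpositive for every $k$ and $g$.

### 6.2 Learning and Structure Identification

Put $\omega(\zeta)=32\zeta\log m+2H_2(16\zeta)$.

**Theorem 6.2 (Global Learning Guarantee).** Under Assumption 1, both of the following hold with probability at least $1-\delta$.

1. If $\eta_j(r)<2\zeta^2$, and in particular if $\mathcal I_j$ is achievable at risk $r$, Algorithm 1 does not reject.
2. If it does not reject, its output satisfies
$$\sum_e\pi_e(R_e-r)_+\le16\zeta,\qquad V_j\le\omega(\zeta)+\mathbf 1\{j=2\}\frac{\log m}{k}.$$

For $\varepsilon\in(0,1)$, take $k=\lceil2(\log m)/\varepsilon\rceil$ and require $\omega(\zeta)\le\varepsilon/2$. Then $V_j\le\varepsilon$. Recall that $\kappa=(\log m)(\log L)/\varepsilon$. Up to a factor polynomial in $|\mathcal W|$, $1/\zeta$ and $\log(1/\delta)$, the numbers of operations and unlabeled samples are

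$$\mathrm{poly}(m,L)\quad\text{for }j=1,3,\qquad\qquad e^{O(\kappa)}\quad\text{for }j=2.$$

Indeed, $M$ takes at most $L^k$ values. The representation uses $O(\kappa)$ bits beyond the prediction. Since $M$ also takes at most $(k+1)^{L-1}$ values, the cost is polynomial for fixed $L$.

Suppose also that $16\zeta\le\varepsilon\min_e\pi_e$. Then the risk is at most $r+\varepsilon$. Scanning $r$ over a grid of step $\varepsilon$ therefore gives risk at most $R_j^*+2\varepsilon$ for every achievable structure. Applying the theorem to each $j$ also gives the following.

**Corollary 1 (Structure Identification).** Use the parameters above. Suppose that $\mathcal I_{j^*}$ is achievable at risk $r$, and that $\eta_j(r+\varepsilon)>\varepsilon$ for $j\ne j^*$. With probability at least $1-3\delta$, exactly the run with $j=j^*$ returns a representation. In particular, the two polynomial-cost runs determine $j^*$.

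### 6.3 Sample Complexity

The exponent $\kappa$ is necessary even when the supervised model is exact and accuracy is not required.

**Theorem 6.3 (Sample and Size Lower Bounds).** There is an absolute constant $c>0$ with the following property. Let $B,s,t$ be positive integers with $\min(s,t)\ge\log_2(Bst)$, and put $\varepsilon=c/B$. There is a family of distributions with $m\le2^{3s}$ and $L\le2^{3t}$, all sharing one conditional law $P(E,Y\mid X)$, such that:

1. $\mathcal I_2$ is achievable in every member.
2. Every representation with $V_2\le\varepsilon$ takes at least $0.89\,e^{Bst/8}$ values.
3. No learner that knows the conditional law and sees at most $e^{Bst/8}/8$ labeled samples attains $V_2\le\varepsilon$ with probability at least $0.9$ on every member.

Here $Bst=\Omega(\kappa)$. Up to constant factors in $\log m$, $\log L$ and $\varepsilon$, these families cover the whole range in which $m$ and $L$ exceed a fixed power of $\kappa$.

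### 6.4 Computational Complexity

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to solving real polynomial equations and inequalities. It contains NP.

Gap-ETH [14, 19] asserts that, for some constant gap, distinguishing satisfiable sparse 3-CNF formulas from those far from satisfiable takes exponential time, even with randomization. We use its standard consequence under linear-size gap-preserving reductions [22, 25]. For some $\Delta,\gamma>0$, time $2^{\Omega(n)}$ is needed to distinguish two kinds of simple graph with $n$ edges and maximum degree $\Delta$. The first kind is 3-colorable. The second kind is *far*: every 3-coloring leaves at least $\gamma n$ edges monochromatic.

**Theorem 6.4 (Computational Lower Bounds).** Let the input be a finite rational table $P(x,e,y)$, with no risk constraint.

1. Deciding whether $\mathcal I_2$ is achievable is $\exists\mathbb R$-complete.
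2. Given a graph as above and integers $s,t\ge\log n$ with $st\le n$, one can build in time $2^{O(s+t)}$ a table with $\log m=O(s)$ and $\log L=O(t)$. If the graph is 3-colorable, $\mathcal I_2$ is achievable. If it is far, $\eta_2\ge\varepsilon$ for some $\varepsilon=\Theta(st/n)$.
3. Approximating $\eta_2$ within some absolute additive constant is NP-hard.

In part 2 we have $\kappa=O(n)$, and the table has size $2^{o(n)}$. So Gap-ETH excludes time $\mathrm{poly}(\text{size})\,e^{o(\kappa)}$, even for constant $\varepsilon$, by taking $s=t=\lfloor\sqrt n\rfloor$. Part 3 explains why Theorem 6.2 tests whether the gap is small and does not estimate it in general.

The hard instances can also be given the faithfulness gap assumed in [7].

**Proposition 1 (Hardness with a Faithfulness Gap).** After doubling $m$ and $L$, Theorem 6.3 and parts 1 and 2 of Theorem 6.4 hold for instances with a 0–1 loss and two further properties. If $\mathcal I_2$ is achievable, it is achievable at the optimal risk $1/4$. Every representation with average risk at most $1/4+c$ has $V_1,V_3\ge c$, for an absolute $c>0$.

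On these instances the runs for $j=1,3$ reject at polynomial cost. This proves the separation stated in the introduction.

## 7 Conclusion

Optimal invariant representations can be learned, to any tolerance the supervised model permits, without knowing the causal structure. One model and three convex problems suffice. The anti-causal and confounded-outcome cases have polynomial cost. In the confounded-descendant case, the single quantity $(\log m)(\log L)/\varepsilon$ determines the worst-case representation length and the exponents of sample size and running time.

# Appendix

## A Related Work

**Invariant Learning.** Selecting a structure by achievability is the proposal of [7]. Wald et al. [28] connect $\mathcal I_2$ to calibration across environments. Gu et al. [18] prove that detecting an invariant solution in a linear model is NP-hard, and Zhou et al. [31] study the learnability of invariant subspaces. Both restrict the encoder, whereas our lower bounds allow every encoder.

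**Fair Classification.** Conditions $\mathcal I_1$ and $\mathcal I_3$ are equalized odds and demographic parity. Enforcing such linear constraints by no-regret learning [2], or by post-processing a model of label and group [30], is known. Algorithm 1 follows those ideas, and we claim no novelty for the cases $j=1,3$.

**Intrinsic Information.** For finite alphabets the infimum $\eta_2$ is attained [12]. A single decoy implies the simulatability condition of [21]. Pauwels, Gisin and Renner [23] show that intrinsic information can be positive when no secret key can be distilled, so key agreement is not a complete certificate of non-achievability. Coban, Shkel and Telatar [13] prove NP-completeness for a different problem, involving unconditional independence. We know of no earlier determination of the complexity of intrinsic information.

**Proof Techniques.** Decoy encoders are a classical analogue of the symmetric extensions used to detect entanglement [10, 15], including their linearly constrained versions [9]. The chain-rule argument of Lemma 1 comes from de Finetti theorems and correlation rounding [11, 26]. The time lower bound combines birthday repetition [1], in a partitioned form [6], with a two-prover zero-knowledge protocol for coloring [4, 8].

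**Research Gap.** What is new here is the decoy characterization of invariant prediction, the resulting learner for $\mathcal I_2$ on arbitrary inputs, and the lower bounds.

## B Proofs

### B.1 Proof of Lemma 1 (Decoys and Invariance)

**Part 1.** Given $(E,Z)$, the labels $Y,Y_1,\dots,Y_k$ are independent with common law $P(Y\in\cdot\mid Z)$. Hence they are exchangeable given $(E,W)$.

**Part 2.** By symmetry,

$$I(Y;E\mid W,Y_1,\dots,Y_i)=I(Y_{i+1};E\mid W,Y_1,\dots,Y_i).$$

Average over $i=0,\dots,k-1$ and apply the chain rule. The result is at most $H(E)/k$. ∎

### B.2 Proof of Theorem 6.1 (Achievability)

Encoders into a finite set form a weak\*-compact convex subset of a finite power of $L^\infty(P_X)$. This subset is metrizable. The probabilities $\mathbb E[P(e,y\mid X)K(o\mid X)]$ are weak\*-continuous and linear in $K$.

**Step 1: Infinitely many decoys.** Necessity in part 1 is Lemma 1. For sufficiency, take a $k$-decoy encoder of risk at most $r$ for each $k$. Discarding decoys preserves symmetry. By a diagonal argument, the encoders of $(W,Y_1,\dots,Y_i)$ converge along one subsequence for every $i$. The limits are consistent for almost every $x$, and they retain the symmetry and the risk bound. They therefore extend to a kernel generating $Z=(W,Y_1,Y_2,\dots)$.

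**Step 2: Invariance.** Fix a function $h$ on $[L]$. By exchangeability, $n^{-1}\sum_{l\le n}h(Y_l)$ converges almost surely to a function $\bar h(Z)$. For every $u=u(E,W,Y_1,\dots,Y_i)$ and $l>i$, symmetry gives

$$\mathbb E[h(Y)u]=\mathbb E[h(Y_l)u].$$

Averaging over $l$ gives $\mathbb E[h(Y)u]=\mathbb E[\bar h(Z)u]$. Hence $\mathbb E[h(Y)\mid E,Z]=\bar h(Z)$, which is $\mathcal I_2$.

**Step 3: Duality.** Fix $j$ and $k$, and consider $\mathbb E[(g-T_jg)(S)]+\sum_e\lambda_eR_e$. Its supremum over $(g,\lambda)$ is the risk if $Q=QT_j$, and is infinite otherwise. Sion's minimax theorem exchanges this supremum with the minimum over $K$. Minimizing pointwise in $x$ gives the expression in (3).

For $j=1,3$, the invariance passes from $Z$ to $W$, so the constrained minimum is $R_j^*$. For $j=2$, part 1 shows that the supremum over $k$ of the constrained minima is $R_2^*$. ∎

### B.3 Proof of Theorem 6.2 (Global Learning Guarantee)

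Let $\hat P$ be the law with input marginal $P_X$ and conditional $f$. Define $F_{\hat P}$ as in (2), with the same $\tilde T_j$. Since $|c_\theta|\le2$,

$$|F_P(K)-F_{\hat P}(K)|\le4\zeta\quad\text{for every }K.\tag{4}$$

**Step 1: Concentration.** Apply the Hoeffding–Azuma inequality to the $d$ coordinates of $G_t$, to $\langle\theta_t,G_t\rangle$, and to the at most $d$ entries or marginals of $\tilde p$ used by $\tilde T_j$. Each summand lies in $[-2,2]$. With probability at least

$$1-2(2d+1)e^{-N\zeta^2/(32d^2)}\ge1-\delta,$$

every one of these averages is within $\zeta/(2d)$ of the average of its conditional means. Work on this event. Then $|v-F_{\hat P}(\bar K)|\le\zeta/2$. Also, the part of $\tilde p$ that is used is within total variation $2\zeta$ of the truth.

**Step 2: Regret.** The cube has diameter $\sqrt d$, and $\|G_t\|_2\le\|G_t\|_1\le3$. The regret bound for projected gradient ascent [32] gives

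$$v\le\frac1N\sum_t\langle\theta_t,G_t\rangle+3\sqrt{d/N}.$$

The rule $o_t$ minimizes $\mathbb E_{\hat P}\,c_{\theta_t}$ over all encoders. So the conditional mean of each summand is at most $\inf_KF_{\hat P}(K)$. Since $3\sqrt{d/N}\le\zeta/2$,

$$v\le\inf_KF_{\hat P}(K)+\zeta.\tag{5}$$

**Step 3: No false rejection.** Let $Z$ have risk at most $r$ and $V_j\le2\zeta^2$. Let $K$ output $W$ and, if $j=2$, also $k$ independent draws from $P(Y\in\cdot\mid Z)$. By Pinsker's inequality, its record law $Q$ is within total variation $\zeta$ of a law $Q^\circ$, as follows.

- For $j=1$, take $Q^\circ=P_{EY}P_{W\mid Y}$. Then $\mathrm{TV}(Q^\circ,Q^\circ\tilde T_1)\le2\,\mathrm{TV}(P_{EY},\tilde p)\le4\zeta$.
- For $j=3$, take $Q^\circ=P_EP_W$. Then $\mathrm{TV}(Q^\circ,Q^\circ\tilde T_3)\le2\zeta$.
- For $j=2$, take the record law obtained from $P_{EZ}P_{Y\mid Z}$. It is fixed by $T_2$.

The triangle inequality gives $F_P(K)\le6\zeta$. By (4) and (5), $v\le11\zeta$.

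**Step 4: Quality of the output.** If $v\le11\zeta$, then Step 1 and (4) give $F_P(\bar K)\le16\zeta$. This proves the risk bound, and it shows that the record law $Q$ of $\bar K$ has $\mathrm{TV}(Q,Q\tilde T_j)\le16\zeta$.

Under $Q\tilde T_j$, the violation is zero for $j=1,3$. For $j=2$ it is at most $(\log m)/k$, by $T_2^2=T_2$ and Lemma 1. Forming $Z$ from the record does not increase total variation. Each $V_j$ is a difference of two entropies or conditional entropies of $E$, so (1) bounds its change by $\omega(\zeta)$. ∎

### B.4 Proof of Theorem 6.3 (Sample and Size Lower Bounds)

From here on, $X$ is finite. Write $\mathsf I(\nu)$ for $I(Y;E)$ when $X\sim\nu$ and $P(E,Y\mid X)$ is unchanged. If $\nu_z$ is the posterior of $X$ given $Z=z$, then

$$V_2(Z)=\mathbb E\,\mathsf I(\nu_Z).\tag{6}$$

Conversely, every finite decomposition $P_X=\sum_za_z\nu_z$ comes from the encoder $K(z\mid x)=a_z\nu_z(x)/P_X(x)$.

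**Step 1: Construction.** Let $n=Bst$. By the Gilbert–Varshamov bound, there is a code $\Omega\subset\{0,1\}^n$ with minimum distance at least $n/4$ and $|\Omega|\ge e^{n/8}$. View each codeword as $B$ matrices of size $s\times t$.

The family is indexed by $\tau\in\{\pm1/4\}^\Omega$. The input is $X=(U,\sigma)$, where $U$ is uniform on $\Omega$ and $\sigma$ is a sign with $\mathbb E[\sigma\mid U]=\tau_U$. Given $X$, draw two signs with probabilities

$$P(\xi,\xi'\mid X)=\tfrac14\Big(1+\tfrac{\sigma}{2}(\xi+\xi')+\tfrac1{16}\xi\xi'\Big).$$

Independently choose one of the $Bt$ columns and one of the $Bs$ rows uniformly. The environment consists of $\xi$ and the column's position and contents. The label consists of $\xi'$ and the row's position and contents. Thus $m\le2Bt2^s\le2^{3s}$ and $L\le2Bs2^t\le2^{3t}$. The conditional law does not depend on $\tau$.

If $\sigma$ has mean $\mu$, then $\mathrm{Cov}(\xi,\xi')=\frac1{16}-\frac{\mu^2}4$. So $\mathsf I(\nu)=0$ whenever $\nu$ fixes $U$ and has $\mu=\pm1/2$. Every $P_X$ in the family is a mixture of such laws, which proves part 1.

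**Step 2: Nearly invariant posteriors.** With probability $1/B$, the row and column lie in the same matrix and share a uniformly located bit of $U$. The entropy of a bit is at least the probability that two independent copies differ. By the code distance,

$$\mathsf I(\nu)\ge\frac1{Bn}\sum_{i=1}^nH_\nu(U_i)\ge\frac{1-\max_u\nu(U=u)}{4B}.$$

Pinsker's inequality also gives $\mathsf I(\nu)\ge\frac12\big(\frac1{16}-\frac{\mu^2}4\big)^2$.

Call $\nu$ *$u$-sharp* if $\nu(U=u)\ge0.99$ and $|\mathbb E_\nu[\sigma\mid U=u]|\in[0.4,0.6]$. The two bounds give an absolute $c_0>0$ such that $\mathsf I(\nu)<c_0/B$ forces $\nu$ to be $u$-sharp for some $u$. Put $\varepsilon=c_0/(10B)$. By (6) and Markov's inequality,

$$V_2\le\varepsilon\quad\Longrightarrow\quad P(\nu_Z\text{ is }U\text{-sharp})\ge0.9\cdot0.99>0.89.\tag{7}$$

Each posterior is sharp for at most one codeword. Since $U$ is uniform, part 2 follows.

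**Step 3: Unseen codewords.** Draw $\tau$ uniformly, and condition on the sample and on the learner's encoder. For a codeword $u$ absent from the sample, $\tau_u$ is still uniform.

If $\nu_z$ is $u$-sharp, the odds of $\sigma$ given $(U,Z)=(u,z)$ lie in $[1/4,3/7]\cup[7/3,4]$. Changing $\tau_u$ from $-1/4$ to $1/4$ multiplies these odds by $25/9$. Since $12/7<25/9<49/9$, they cannot lie in that set for both values of $\tau_u$. So the two values determine disjoint sets of admissible $z$.

The two laws of $Z$ given $U=u$ are within total variation $1/4$. Hence the probabilities of their respective admissible sets sum to at most $5/4$, and average to at most $5/8$.

At most one eighth of the codewords are seen. So the probability in (7) has expectation at most $1/8+5/8=3/4$. It exceeds $0.89$ with probability less than $0.85$, which proves part 3. ∎

### B.5 Proof of Theorem 6.4 (Computational Lower Bounds)

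We first show how an instance can impose linear constraints on posteriors.

**Lemma 2 (Constraint Gadget).** Let $p$ be a law on a finite set $\mathcal A\times\mathcal B$. Let $\Lambda$ be a kernel from that set to a finite set $\mathcal C$. There is an instance with $X=(a,b)\sim p$, $m\le|\mathcal A|+1$ and $L\le|\mathcal B|+|\mathcal C|$ for which

$$\mathsf I(\nu)=\tfrac14I_\nu(a;b)+\tfrac12\mathrm{JS}(\nu\Lambda,\mathrm{unif}_{\mathcal C}).$$

Here $\mathrm{JS}$ is the Jensen–Shannon divergence, which is at least $\mathrm{TV}^2/2$.

*Proof.* Take $\mathcal B$ and $\mathcal C$ disjoint, and toss two independent fair coins. The first sets $E=a$ or $E=*$. The second sets $Y=b$ or $Y=c$. Here $c\sim\Lambda(\cdot\mid X)$ if $E=*$, and $c$ is independent and uniform otherwise.

The second coin is a function of $Y$ and is independent of $E$. Hence $I(E;Y)=\frac12I(E;b)+\frac12I(E;c)$. The chain rule with the first coin gives $I(E;b)=\frac12I_\nu(a;b)$ and $I(E;c)=\mathrm{JS}(\nu\Lambda,\mathrm{unif})$. ∎

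By (6), $\mathcal I_2$ is achievable exactly when $p$ is a mixture of product laws $\nu$ with $\nu\Lambda$ uniform. Each reduction must therefore write down $p$ without knowing a solution.

**Part 1: Exact achievability.**

*Membership.* The set $\{\nu:\mathsf I(\nu)=0\}$ is compact and is defined by vanishing $2\times2$ minors. Achievability means that $P_X$ lies in its convex hull. By Carathéodory's theorem, as many components as there are inputs suffice. This gives an existential formula of polynomial size.

*Hardness.* It is $\exists\mathbb R$-complete to decide whether a graph can be placed in the plane with all edges of length one, with coincident vertices allowed [27]. Orient its $n$ edges. A placement exists exactly when there are unit complex numbers $z_1,\dots,z_n$ whose signed sum vanishes on each cycle of a cycle basis.

Take $\mathcal A=\mathcal B=[2n]\times\{\pm1\}$, and define

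$$p\big((i,\sigma),(i',\sigma')\big)=\frac{1+\frac12\sigma\sigma'\mathbf 1\{i=i'\}}{16n^2},\qquad \Gamma_{ii'}(\nu)=4n^2\sum_{\sigma,\sigma'}\sigma\sigma'\,\nu\big((i,\sigma),(i',\sigma')\big).$$

For edge $l$, put $(i,i')=(2l-1,2l)$ and $z_l=\Gamma_{ii}-\Gamma_{i'i'}+2\sqrt{-1}\,\Gamma_{ii'}$. Impose equality of the two marginals of $\nu$, the equations $\Gamma_{ii}+\Gamma_{i'i'}=1$ for each edge, and the cycle equations.

These conditions are affine in $\nu$. Write them as $\mathbb E_\nu\psi_h=0$ for $h\in[H]$, with rational functions $|\psi_h|\le1$. Apply Lemma 2 with $\Lambda((h,\pm)\mid x)=(1\pm\psi_h(x))/(2H)$.

A product law with equal marginals has $\Gamma_{ii'}=v_iv_{i'}$ for a real vector $v$. If it meets the conditions, the numbers $z_l=(v_{2l-1}+\sqrt{-1}\,v_{2l})^2$ give a placement.

Conversely, take a placement. Multiply all the $z_l$ by one random sign, and choose their square roots with independent random signs. This defines a random vector $v$ with $\mathbb Ev_i=0$ and $\mathbb Ev_iv_{i'}=\frac12\mathbf 1\{i=i'\}$. Put $u_v(i,\sigma)=(1+\sigma v_i)/(4n)$. Every $u_v\otimes u_v$ meets the conditions, and their average is $p$.

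**Part 2: The exponent.**

**Step 1: Rows and columns.** Say that two edges *meet* if they share a vertex, so that each edge meets itself. An edge meets at most $D=2\Delta$ edges.

Partition the edges greedily into $n_A=\lfloor n/s\rfloor+D^2+1$ rows of size at most $s$, so that no edge meets two edges of one row. This is possible because each choice excludes at most $D^2$ rows besides the full ones.

Next partition them greedily into $n_B=\lfloor n/t\rfloor+D^2s+1$ columns of size at most $t$. When placing $e$, exclude the columns of earlier edges that meet a row which $e$ also meets. There are at most $D^2s$ such edges.

Each row–column pair now contains at most one meeting pair of edges. So their vertex sets intersect in nothing, in one vertex, or in the two endpoints of a common edge. Also $n_As\le Cn$ and $n_Bt\le Cn$, where $C=D^2+2$.

**Step 2: The instance.** An element $a\in\mathcal A$ consists of a *question*, which is a row and a bit $\iota$, and an *answer* $\alpha$, which labels the row's vertices by $\mathbb Z_3$. An element $b\in\mathcal B$ consists likewise of a column, a bit $\iota'$ and an answer $\beta$. The pair is *rejected* in two cases:

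- $\iota=\iota'$, and $\alpha$ and $\beta$ disagree at a common vertex.
- $\iota\ne\iota'$, the row and column share an edge $uv$, and $\alpha_u+\beta_u=\alpha_v+\beta_v$.

Under $p$, the two questions are independent and uniform, and the answers are uniform among accepted pairs. Apply Lemma 2 with $\Lambda$ returning the two questions. Since $s,t\ge\log n$, the size bounds hold.

**Step 3: Colorable graphs.** Permute the colors of a proper coloring at random to obtain $\chi$. Choose a uniform vertex labeling $\phi^0$, and put $\phi^1=\chi-\phi^0$. Answer each question with the restriction of the labeling selected by its bit.

For fixed $(\phi^0,\phi^1)$, uniform independent questions give a product law $\nu$ with $\nu\Lambda$ uniform. It remains to check that these laws average to $p$. For equal bits, the answers are restrictions of one uniform labeling. For different bits, they are uniform subject to $\alpha+\beta=\chi$ on the intersection. That intersection lies within one edge, so $\chi$ is a uniform proper coloring of it. In both cases the answers are uniform among accepted pairs. Hence $\mathcal I_2$ is achievable.

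**Step 4: Far graphs.** By (6), it suffices to bound $\mathsf I(\nu)$ from below for every $\nu$ supported on accepted pairs. Put $\rho=\gamma/(16C)$. If the question law is farther than $\rho$ from uniform, Lemma 2 gives $\mathsf I(\nu)\ge\rho^2/4$, which suffices because $st\le n$.

Otherwise, call a row or column *light* if one of its two questions has less than half its uniform probability. There are at most $4\rho n_A$ light rows and $4\rho n_B$ light columns. Together they contain at most $\gamma n/2$ edges. Call the other edges *good*.

Because $\nu$ is supported on accepted pairs, its marginals $\nu_A,\nu_B$ satisfy

$$I_\nu(a;b)\ge-\log(\nu_A\otimes\nu_B)(\text{accept})\ge(\nu_A\otimes\nu_B)(\text{reject}).\tag{8}$$

Under the product law, we may sample an answer to every question in advance. Fix these answers. For each vertex $u$ on a good edge, choose one such edge $e_u$. Let $\phi^\iota_u$ be the answer at $u$ for the row of $e_u$ and the bit $\iota$. Color $u$ by $\phi_u^0+\phi_u^1$, and color the other vertices arbitrarily. At least $\gamma n/2$ good edges are monochromatic.

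Let $e=uv$ be one of them. Compare its column with the rows of $e_u$, $e_v$ and $e$. If all comparisons with equal bits accept, then both the row and the column of $e$ answer according to $\phi^0,\phi^1$ at $u$ and $v$. Their comparison with different bits then rejects. So each such $e$ yields a rejected question pair whose row and column are not light.

By Step 1, distinct edges $e$ yield distinct question pairs. Each has probability at least $1/(16n_An_B)$. Therefore (8) gives

$$I_\nu(a;b)\ge\frac{\gamma n}{32\,n_An_B}\ge\frac{\gamma}{32C^2}\cdot\frac{st}n.$$

Lemma 2 completes part 2.

**Part 3: Additive approximation.** Distinguishing 3-colorable from far 5-regular graphs is NP-hard for some $\gamma>0$ [17]. Use Step 2 with one edge in each row and column. Now draw the question pair $q=(q_A,q_B)$ uniformly from the set $\mathcal Q$ of the $36n$ pairs whose edges meet. Both marginals are uniform. Let $I_0=I(q_A;q_B)$ under this law.

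Keep $X=(a,b)$ and identify $\mathcal Q$ with a cyclic group. With probability $1/3$, set $(E,Y)=(a,b)$. Otherwise set $(E,Y)=(u,u+q)$ for an independent uniform $u$. Record the case in both $E$ and $Y$. With $D_\nu=\log|\mathcal Q|-H_\nu(q)$,

$$\mathsf I(\nu)=H_2(1/3)+\tfrac13I_\nu(a;b)+\tfrac23D_\nu.$$

For a colorable graph, Step 3 gives $\eta_2\le c_1:=H_2(1/3)+I_0/3$.

For a far graph, the argument of Step 4 shows that any fixed answers are rejected on a fraction at least $\gamma/36$ of $\mathcal Q$. Each question marginal has entropy deficit at most $D_\nu$, so $I_\nu(q_A;q_B)\ge I_0-D_\nu$. Apply the chain rule to $\mathrm{KL}(\nu\,\|\,\nu_A\otimes\nu_B)$, then the bound in (8) conditionally on $q$, and then Pinsker's inequality. This gives

$$I_\nu(a;b)\ge I_0-D_\nu+\big(\gamma/36-\sqrt{D_\nu/2}\big)_+.$$

Hence $\mathsf I(\nu)-c_1\ge\frac13\big[D_\nu+(\gamma/36-\sqrt{D_\nu/2})_+\big]$. The right side is at least a positive constant, whatever the value of $D_\nu\ge0$. ∎

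### B.6 Proof of Proposition 1 (Hardness with a Faithfulness Gap)

Append an independent fair bit $b_X$ to $X$. Append copies $b_E$ and $b_Y$ to $E$ and $Y$, each flipped independently with probability $1/4$. Take $\mathcal W=\{0,1\}$ and the loss $\mathbf 1\{W\ne b_Y\}$. Then

$$R_e=\tfrac14+\tfrac12P(W\ne b_X\mid E=e).$$

If $Z$ satisfied $\mathcal I_2$ originally, then $(Z,b_X)$ satisfies it now, at risk $1/4$. Conversely, any new representation is a randomized representation of the original input, and its original violation is at most its new one. So the lower bounds carry over.

Finally, average risk at most $1/4+c$ forces $P(W\ne b_X)\le2c$. We have $V_3\ge I(W;b_E)$ and $V_1\ge I(W;b_E\mid Y)$. Apply (1) to the bit $b_E$. As $c\to0$, these lower bounds tend to the positive constants $I(b_X;b_E)$ and $I(b_X;b_E\mid b_Y)$, uniformly over instances. ∎

## C Limitation

Our guarantees concern the training environments. Reading an achievable invariance as the true causal structure still requires the gap assumed in Corollary 1, and performance in new environments requires assumptions on the shift. Theorem 6.2 needs a finite label set and an accurate model of $P(E,Y\mid X)$. The lower bounds are worst-case and concern problems with many environments and many classes. We have not optimized the constants or evaluated the algorithm empirically.
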